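\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{Distributional Screening from a Contaminated Partition:\\
A Critical Error Rate for Two-Cluster Product Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov--Smirnov screening recovers the coordinates that distinguish supplied clusters if the fraction $\eps$ of misassigned observations is small compared with the weakest marginal separation. When the signal is spread over many coordinates, this allows almost no errors. We determine how many errors can be tolerated for two overlapping clusters with $p$ conditionally independent coordinates, of which $s$ are active and of comparable strength. The marginals are nonparametric, subject to a bounded-variation condition, and the errors may be chosen after seeing all the data. For large $s$ and aggregate separation $\rho$ of constant order, we identify an explicit constant $\eps_*$ that depends only on $\rho$ and the cluster proportions. For fixed $\eps<\eps_*$, a polynomial-time refinement of the screen recovers the exact support from $O(s\log p)$ observations, the order required with perfect labels. For $\eps>\eps_*$ and $p\geq s^{2+a}$, $a>0$, statistical query algorithms with polynomially many queries need the accuracy of order $s^2$ observations, although exhaustive search still succeeds with $O(s\log p)$. A parallel bound holds for low-degree tests. Across the transition, the upper and lower bounds agree up to logarithmic factors at $s/\{(\eps_*-\eps)_++s^{-1/2}\}^2$.
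\end{abstract}

\section{Introduction}
\label{sec:intro}

A partition supplied with a high-dimensional data set is seldom exactly right. It may have been produced by a clustering algorithm applied to the same measurements, by an annotator who inspected them, or by a process that is no longer documented. Its errors can therefore depend on the variables that are about to be screened. Such errors can conceal variables that distinguish the clusters and promote variables that do not.

\citet{jha2026} study this problem for a screen built on the Kolmogorov filter of \citet{mai2013}. Their Theorem~3.8 and Corollary~3.9 give exact support recovery under worst-case misassignment of a fraction $\eps$ of the observations, provided that every active separation exceeds a multiple of $\eps$. If two clusters overlap and differ comparably on $s$ conditionally independent coordinates, each separation is at most of order $s^{-1/2}$, so the admissible error rate tends to zero. Remark~\ref{rem:dependence} shows that their condition cannot be improved in order when dependence is unrestricted. We ask what is possible in the standard nonparametric clustering model, in which coordinates are independent within clusters \citep{hall2003}.

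Several neighboring problems are understood for Gaussian mixtures. With no labels and aggregate separation of constant order, exhaustive search needs order $s\log p$ observations, whereas known efficient methods need roughly $s^2$ \citep{verzelen2017}. Statistical query and low-degree lower bounds support this gap \citep{fan2018,loeffler2022}. Closest to our question, \citet{yi2016} show that labels flipped independently of the measurements narrow the gap, and \citet{azar2024} study a correctly labeled subsample. Neither setting lets the errors depend on the data. Iterative methods have been analyzed from a good initial partition of well-separated clusters \citep{lu2016} and from good initial parameters \citep{cai2019}. Recent work alternates screening with clustering \citep{ma2026} or controls testing errors by splitting or conditioning \citep{wang2024,neufeld2026}; there the analyst controls how the partition is made.

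We show that a constant fraction of arbitrary errors can be tolerated at no cost in the order of the sample size, and we locate the level at which this stops. The setting has two overlapping clusters and many active coordinates of comparable strength. For balanced clusters with aggregate separation $\rho$, the critical level $\eps_*\in(0,1/2)$ solves
\begin{equation}
\label{eq:balanced}
  \varphi\{\Phi^{-1}(\eps_*)\}=\rho\,(1/2-\eps_*),
\end{equation}
where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The shapes of the marginals do not enter. Below $\eps_*$, every partition leaves enough active coordinates near the top of the Kolmogorov--Smirnov ranking for an efficient procedure to find all of them. Above $\eps_*$, and for $p$ large compared with $s^2$, the errors can be arranged so that statistical query algorithms and low-degree tests face the same $s^2$ barrier as without labels. This happens before the errors are numerous enough to make the labels independent of the data. Our bounds also describe the growth of the sample size as $\eps$ approaches $\eps_*$.

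The proofs use several existing ideas. The refinement is a thresholded power method \citep{ma2013}, analyzed by a leave-one-out comparison as in \citet{zhong2018}. The lower bound follows the moment-matching strategy of \citet{diakonikolas2017} and the correlation arguments of \citet{feldman2017} and \citet{brennan2021}. What is new is the critical level itself, the guarantee that holds simultaneously for all partitions below it, and the matching construction for nonparametric marginals.

Section~\ref{sec:method} introduces the model, the procedure and the critical level, and Section~\ref{sec:theory} states the results. Section~\ref{sec:use} comments on their use, and Section~\ref{sec:discussion} on their limits. Appendix~\ref{app:proofs} contains the proofs.

\section{Screening from a contaminated partition}
\label{sec:method}

\subsection{Sampling framework and aggregate separation}

Fix $K\geq2$. The symbols $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences. The same convention applies to $O(\cdot)$ and $\asymp$.

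\begin{assumption}[Product mixture]
\label{ass:mixture}
The pairs $(\bm X_i,Z_i)$, $i\leq n$, are independent copies of $(\bm X,Z)\in\R^p\times\{-1,1\}$, with $\pi=\Pp(Z=1)\in[1/K,1-1/K]$. Given $Z=\pm1$, the coordinates are independent with distribution functions $F_{\pm j}$.
\end{assumption}

The marginal separations are $\Delta_j=\norm{F_{+j}-F_{-j}}_\infty$, and the target is $\cS=\{j:\Delta_j>0\}$, of size $s$. Let $F_j$ be the pooled distribution function of $X_j$. Put $\omega=\{\pi(1-\pi)\}^{1/2}$, and let $\zeta=(Z-\E Z)/(2\omega)$ be the standardized label, with values $\zeta_\pm$. The score $h_j(x)=\E(\zeta\mid X_j=x)$ describes how the clusters differ on coordinate $j$:
\begin{equation}
\label{eq:score}
  dF_{\pm j}=(1+\zeta_\pm h_j)\,dF_j,
  \qquad
  F_{+j}(x)-F_{-j}(x)=\omega^{-1}\E\{h_j(X_j)\1(X_j\leq x)\}.
\end{equation}
The aggregate separation $\rho$ is defined by $\rho^2=\sum_{j\in\cS}\E h_j(X_j)^2$.

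\begin{assumption}[Comparable signals and overlapping clusters]
\label{ass:signals}
For some $\Delta>0$ and every $j\in\cS$, $\Delta_j\geq\Delta$ and $h_j$ has a version with total variation at most $K\Delta$. In addition, $\rho\leq K$.
\end{assumption}

These conditions imply $\rho\asymp\sqrt s\,\Delta$. They cover binary coordinates with probabilities bounded away from zero and one, and small shifts of logistic, Laplace, Student or winsorized normal distributions. Different coordinates may follow different families. Small shifts of an unmodified normal law are excluded because its location score is unbounded.

We observe $\bm X_1,\ldots,\bm X_n$ and labels $\bm y\in\{-1,1\}^n$. For $\eps\in(0,1]$, call $\bm y$ \emph{$\eps$-contaminated} if $y_i\neq Z_i$ for at most $\eps n$ indices. Nothing else is assumed about its origin.

\subsection{The screening statistic and its refinement}

With $\wh F_j$ the pooled empirical distribution function, let
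\[
  D_j(\bm y)=\sup_x\Big|\frac1n\sum_{i=1}^n y_i\{\1(X_{ij}\leq x)-\wh F_j(x)\}\Big|.
\]
This is the Kolmogorov--Smirnov distance between the supplied groups times a factor that does not depend on $j$.

The refinement uses a matrix computed without labels. Put $q=\lceil12K\sqrt{2K}\rceil$. From the first $\lfloor n/2\rfloor$ rows, compute the empirical $k/q$ quantile $x_{jk}$ of coordinate $j$, for $k=1,\ldots,q$. Let $\psi_j(x)=q^{-1/2}(\1(x\leq x_{jk}))_{k\leq q}$, and stack these blocks into $\psi(\bm X)\in\R^{pq}$. Let $\wh\Sigma$ be the sample covariance matrix of $\psi(\bm X)$ over the remaining $N$ rows, with divisor $N$. Let $G$ be $\wh\Sigma$ with its diagonal blocks set to zero. Subscripts and supports always refer to blocks. Finally, set
\[
  \delta=(\log p/n)^{1/2},\qquad \tau=A\delta,\qquad t_0=\lceil\log_2p\rceil,
\]
where $A=A(K)$ is a sufficiently large constant.

\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=4em]
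\item Take as candidates the sets $\{j:D_j(\bm y)\geq x\}$, $x\geq0$, and the set $H_0=\{j:\max_l\norm{G_{jl}}>\tau\}$.
\item Among the candidates with $1\leq|H|\leq\delta^{-2}$, maximize $\lambda_{\max}(G_{HH})/\sqrt{|H|}$. Let $a^0$ be a corresponding unit eigenvector, extended by zeros.
\item Define $\Gamma(a)_j=(1-\tau/\norm{(Ga)_j})_+(Ga)_j$ and iterate $a^{t+1}=\Gamma(a^t)/\norm{\Gamma(a^t)}$. Return the support $\wh\cS$ of $\Gamma(a^{2t_0})$.
\end{enumerate}
If a step is undefined, return the empty set. The procedure runs in time polynomial in $n$ and $p$, and its only tuning input is $K$.

\subsection{The critical contamination level}

Define the additive discriminant and its margin by
\[
  T=\rho^{-1}\sum_{j\in\cS}h_j(X_j),\qquad M=ZT.
\]
For large $s$, the law of $M$ is close to that of $M_\infty=\rho|\zeta|+W$, where $W$ is standard normal and independent of $Z$. Both have mean $2\omega\rho$. The cheapest way to remove the correlation between the labels and $T$ is to reverse the labels with the largest margins. Accordingly, let $u_*$ be the unique positive solution of the first equation below, and define $\eps_*$ by the second:
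\begin{equation}
\label{eq:critical}
  \E\{M_\infty\1(M_\infty>u_*)\}=\tfrac12\E M_\infty,
  \qquad
  \eps_*=\Pp(M_\infty>u_*).
\end{equation}
For $\pi=1/2$ this reduces to \eqref{eq:balanced}, which gives the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\rho$ & 0.23 & 0.44 & 0.93 & 1.74 & 3.86\\
$\eps_*$ & 0.05 & 0.10 & 0.20 & 0.30 & 0.40\\
\bottomrule
\end{tabular}
\end{center}
Our bounds are expressed through
\begin{equation}
\label{eq:nstar}
  \gamma=(\eps_*-\eps)_++s^{-1/2},\qquad n_*=s/\gamma^2.
\end{equation}

\section{Theoretical properties}
\label{sec:theory}

Throughout this section, Assumptions~\ref{ass:mixture} and~\ref{ass:signals} hold and $s$ exceeds a constant depending only on $K$.

\subsection{Exact recovery under contamination}

\begin{theorem}[Simultaneous exact recovery]
\label{thm:upper}
Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $\rho\geq1/K$ and $n\geq Cn_*\log^2(e/\gamma)\log p$, or
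\item $\eps\sqrt{\log(e/\eps)}\leq c\rho$ and $n\geq C\log p/(\Delta\rho)^2$.
\end{enumerate}
Then, with probability at least $1-1/p$, $\wh\cS=\cS$ simultaneously for all $\eps$-contaminated label vectors.
\end{theorem}

For fixed $\eps<\eps_*$, part (a) requires order $s\log p$ observations. Part (b) permits $\rho\to0$ and raises the admissible error rate from order $\Delta$ to order $\sqrt s\,\Delta$, up to a logarithm.

The theorem combines two results. For a nonempty set $H$, write $\kappa(H)=|H\cap\cS|/(s|H|)^{1/2}$.

\begin{proposition}[The ranking cannot be destroyed]
\label{prop:ranking}
Let $\eta\in(0,1]$. Suppose that $n\geq C\log p/(\eta\Delta)^2$, that $\eps\sqrt{\log(e/\eps)}\leq K\rho$, and that for some $u\geq0$
\begin{equation}
\label{eq:margin}
  \E M-2\{u\eps+\E(M-u)_+\}\geq\eta\rho.
\end{equation}
Then, with probability at least $1-1/(2p)$, every $\eps$-contaminated $\bm y$ has a level set $H=\{j:D_j(\bm y)\geq x\}$ with $\kappa(H)\geq c\eta/\log(e/\eta)$.
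\end{proposition}

\begin{proposition}[Refinement of a data-dependent list]
\label{prop:refine}
Let $C/\sqrt s\leq\theta\leq1$ and $n\geq C\log p/(\theta\Delta\rho)^2$. With probability at least $1-1/(2p)$, Steps 2 and 3 return $\cS$ for every family of candidates containing a set with $\kappa(H)\geq\theta$. If also $n\geq C\log p/\Delta^4$, then $H_0=\cS$ on the same event.
\end{proposition}

\subsection{Statistical limits}

For lower bounds, fix $\pi$, a pooled marginal $F$ common to all coordinates, and any scores $h_1,\ldots,h_s$ satisfying Assumption~\ref{ass:signals}. Continuous marginals can always be brought to this form by the probability integral transform. A \emph{placement} is an injection $\sigma:\{1,\ldots,s\}\to\{1,\ldots,p\}$; it gives the score $h_k$ to coordinate $\sigma(k)$. Only the placement is unknown.

\begin{theorem}[Unrestricted computation]
\label{thm:statistical}
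\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $n\geq C\log p/(\Delta\rho)^2$, then taking all subsets as candidates recovers $\cS$ with probability at least $1-1/p$, without labels.
\item If $p\geq2s$, $\eps\geq2K\Delta$ and $n\leq c\log p/(\Delta\rho)^2$, then every procedure fails with probability at least $1/2$ for some placement and some way of generating $\eps$-contaminated labels. If $p\geq2s$ and $n\leq c\log p/\Delta^2$, the same holds with perfect labels.
\end{enumerate}
\end{theorem}

The sample size in Theorem~\ref{thm:upper}(a) is therefore of optimal order for fixed $\eps<\eps_*$. The one in part (b) is of optimal order whenever $\eps\geq2K\Delta$. With unrestricted computation, the order does not change at $\eps_*$.

\subsection{Computational limits}

A statistical query algorithm with tolerance $t$ adaptively submits functions of $(\bm X,y)$ with values in $[-1,1]$ and receives their expectations up to an error of $t$ \citep{kearns1998}. A sample of size $n$ corresponds to $t\asymp n^{-1/2}$. A statistic has \emph{degree at most $d$} if it is a sum of square-integrable functions, each involving at most $d$ rows.

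\begin{theorem}[Matching computational lower bounds]
\label{thm:lower}
Let $\rho\geq1/K$ and $p\geq s^2$, and let the placement be uniformly random. There is a rule generating $y$ from $(\bm X,Z)$, independently across rows and with $\Pp(y\neq Z)\leq(\eps-s^{-1/2})_+$, for which the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $k\geq1$ be an integer and $t\geq Ck/\sqrt{n_*}$. For some admissible answers, any algorithm making $R$ queries of tolerance $t$ returns $\cS$ with probability at most
\[
  12R\,(s^2/p)^{k+1}+\tbinom ps^{-1}.
\]
\item Let $Q$ be the product of $F^{\otimes p}$ and the law of $y$. If $nd\leq cn_*$, every statistic $V$ of degree at most $d$ satisfies
\[
  (\E V-\E_{Q^{\otimes n}}V)^2\leq(3s^2/p)\operatorname{Var}_{Q^{\otimes n}}(V).
\]
\end{enumerate}
\end{theorem}

By Hoeffding's inequality, these labels are $\eps$-contaminated with probability at least $1-e^{-2n/s}$. If $p\geq s^{2+a}$ for a fixed $a>0$ and $n=o(n_*)$, part (i) shows that tolerance $n^{-1/2}$ requires more than polynomially many queries. Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} thus match up to the factor $\log^2(e/\gamma)\log p$. The scale $n_*$ grows as $s/(\eps_*-\eps)^2$ below the critical level and equals $s^2$ from that level onward.

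\begin{remark}[The labels remain informative]
Let $\pi=1/2$. If $y$ is independent of $\bm X$, comparing its correlation with $\operatorname{sign}(T)$ to that of $Z$ gives $\Pp(y\neq Z)\geq\Phi(\rho)-1/2-o(1)$ as $s\to\infty$. At $\rho=0.93$ this is about $0.32$, whereas $\eps_*$ is about $0.20$. Theorem~\ref{thm:lower} therefore does not follow from lower bounds for unlabeled data by erasing the labels.
\end{remark}

\begin{remark}[Dependence must be restricted]
\label{rem:dependence}
Let $\pi=1/2$ and let $X_p$ be inactive and uniform on $[0,1]$. Obtain $Z'$ by changing $Z=1$ to $-1$ with probability $\eps$ whenever $X_p\leq1/2$. Relative to $Z'$, coordinate $p$ has separation at least $\eps/4$, and each active coordinate keeps at least two thirds of its separation. The same data $(\bm X_i,Z_i)$ are clean for $Z$ and, with probability tending to one, $\eps$-contaminated for $Z'$. Under unrestricted dependence, a separation of order $\eps$ is thus necessary for exact recovery.
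\end{remark}

\section{Scientific use and implementation}
\label{sec:use}

The results suggest that a doubtful partition should nominate variables but should not decide among them. The labels enter only in Step~1. After that, a coordinate is retained because it covaries with the other nominees, which changing the labels cannot alter. The guarantee is simultaneous over partitions, so it survives trying several clusterings or editing one after looking at the data, provided that the final error rate meets the stated condition. The iterations of Step~3 cost $O(np\log p)$ operations in total. We have not optimized the constants or studied finite-sample tuning.

\section{Discussion and conclusion}
\label{sec:discussion}

In the model considered here, the contamination that screening can tolerate is governed by the aggregate separation. When that separation is of constant order, the supplied partition does not change the order of the statistically necessary sample size. It makes that order attainable in polynomial time, and it does so up to the error rate at which the marginal differences can essentially be cancelled.

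The lower bounds concern statistical queries and low-degree statistics; they are not unconditional statements about all polynomial-time algorithms. A logarithmic gap remains in the sample size, although it does not affect the location of the transition. More than two clusters, signals of very different sizes, unbounded $\rho$ and weak dependence within clusters are not covered.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

Besides the inequalities of Hoeffding, Pinsker and Fano, we use three standard results.
\begin{enumerate}[label=(T\arabic*)]
\item The empirical distribution function of $m$ independent, identically distributed observations deviates from its expectation by more than $t$ in supremum norm with probability at most $2e^{-2mt^2}$ \citep{massart1990}.
\item Take $N$ independent copies of a centered vector in $\R^d$ whose unit projections have bounded sub-Gaussian norm. With probability at least $1-2e^{-x}$, their second-moment matrix is within $C[\{(d+x)/N\}^{1/2}+(d+x)/N]$ of its expectation in operator norm \citep[Remark~5.40]{vershynin2012}.
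\item A sum of independent centered variables bounded by $b$, with variance $\varsigma^2$, is within $Cb/\varsigma$ of $N(0,\varsigma^2)$ in Kolmogorov distance and within $Cb$ in $1$-Wasserstein distance \citep{chen2011}.
\end{enumerate}

Since $\E h_j=0$, Assumption~\ref{ass:signals} and \eqref{eq:score} give, for $j\in\cS$,
\[
  |h_j|\leq K\Delta,\qquad \E h_j^2\asymp\Delta^2,\qquad \Delta_j\asymp\Delta,\qquad \Delta\asymp\rho/\sqrt s\leq K/\sqrt s.
\]
Given $Z$, the variables $h_j(X_j)$ are independent, with means $\zeta\E h_j^2$ and variances $\{1+O(\Delta)\}\E h_j^2$. Hence $\E T=0$, $\E M=2\omega\rho$, and $T$ and $M$ have bounded sub-Gaussian norms. By (T3),
\begin{equation}
\label{eq:clt}
  \text{given $Z$, the laws of $M$ and $M_\infty$ are within $C/\sqrt s$ in both distances.}
\end{equation}
From \eqref{eq:critical}, $\omega\rho=\E\{M_\infty\1(M_\infty\leq u_*)\}\leq u_*$. Also $\eps_*\leq1/2$, because
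\[
  0\leq\E[(M_\infty-u_*)\{\1(M_\infty>u_*)-1/2\}]=u_*(1/2-\eps_*).
\]
Finally, the Cauchy--Schwarz inequality gives $\omega^2\rho^2\leq\eps_*\E M_\infty^2$, so $\eps_*\geq c$ when $\rho\geq1/K$.

\subsection{Proofs for exact recovery}

\textbf{Proof of Proposition \ref{prop:ranking}.}
The sample-size condition makes $\delta/(\eta\Delta)$ smaller than any prescribed constant. We bound the statistics from below in $\ell_1$ and from above in $\ell_2$, uniformly in $\bm y$. Let $J=\{i:y_i\neq Z_i\}$, and let bars denote sample means.

\emph{The lower bound.}
With probability at least $1-p^{-3}$, the sample means of $T$, $M$ and $(M-u)_+$ are within $C\delta$ of their expectations. Since $\sum_{i\in J}M_i\leq u\eps n+\sum_{i\leq n}(M_i-u)_+$, condition \eqref{eq:margin} gives
\[
  \frac1n\sum_iy_i(T_i-\bar T)\geq\bar M-\frac2n\sum_{i\in J}M_i-|\bar T|
  \geq\eta\rho-C\delta\geq\frac{\eta\rho}2.
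\]
On the sample points, $h_j$ equals a constant plus a combination of indicators $\1(\cdot\leq x)$ whose absolute coefficients sum to at most $K\Delta$. The left side is therefore at most $(K\Delta/\rho)\sum_{j\in\cS}D_j(\bm y)$. Hence, for a constant $c_1$,
\begin{equation}
\label{eq:l1}
  \sum_{j\in\cS}D_j(\bm y)\geq c_1\eta s\Delta.
\end{equation}

\emph{The upper bound.}
Condition on the true labels and let $I_z=\{i:Z_i=z\}$. For $I\subseteq I_z$, define
\[
  U_j(I)=\sup_x\Big|\sum_{i\in I}\{\1(X_{ij}\leq x)-F_{zj}(x)\}\Big|.
\]
These variables are independent over $j$, and (T1) gives $\E\exp\{U_j(I)^2/|I|\}\leq3$. For a set $B$ of coordinates, it follows that $\Pp\{\sum_{j\in B}U_j(I)^2>|I|t\}\leq3^{|B|}e^{-t}$. Take $t=2|I|\log(en/|I|)+6|B|\log p$ and sum over all nonempty $I$ and $B$. With probability at least $1-p^{-3}$,
\begin{equation}
\label{eq:allsets}
  \sum_{j\in B}U_j(I)^2\leq2|I|^2\log(en/|I|)+6n|B|\log p
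  \quad\text{for all such $I$ and $B$}.
\end{equation}
With the same probability, (T1) also gives $U_j(I_z)\leq Cn\delta$ for all $j$ and $z$.

Write $D_j(\bm y)=\sup_x|n^{-1}\sum_i(y_i-\bar y)\1(X_{ij}\leq x)|$. Center each indicator at its conditional mean, and use $y_i=Z_i-2Z_i\1(i\in J)$. This yields
\[
  D_j(\bm y)\leq\Delta_j+\frac2n\sum_{z=\pm1}\{U_j(I_z)+U_j(J\cap I_z)\}.
\]
The function $m^2\log(en/m)$ increases on $(0,n]$, and $\eps^2\log(e/\eps)\leq K^2\rho^2$. Thus \eqref{eq:allsets} implies
\begin{equation}
\label{eq:l2}
  \sum_{j\in B}D_j(\bm y)^2\leq C(\rho^2+|B|\delta^2)\quad\text{for all }B.
\end{equation}

\emph{Choice of the level.}
Let $\nu(x)=|\{j\in\cS:D_j(\bm y)\geq x\}|$. By \eqref{eq:l1}, $\int_0^\infty\nu\geq c_1\eta s\Delta$. By \eqref{eq:l2}, $\nu(x)\leq\min(s,C\rho^2/x^2)$. Put $x_0=c_1\eta\Delta/3$ and $x_1=C\Delta/\eta$ with $C$ large. The integrals over $(0,x_0)$ and $(x_1,\infty)$ are then each at most $c_1\eta s\Delta/3$. Consequently, some $x\in[x_0,x_1]$ satisfies
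\[
  x\nu(x)\geq c\eta s\Delta/\log(e/\eta).
\]
Let $H=\{j:D_j(\bm y)\geq x\}$. By \eqref{eq:l2}, $|H|x^2\leq C(\rho^2+|H|\delta^2)$. Since $\delta/x_0$ is small, $\sqrt{|H|}\leq C\rho/x$. Therefore $\kappa(H)\geq cx\nu(x)/(\sqrt s\,\rho)\geq c\eta/\log(e/\eta)$. \(\square\)

\medskip
\textbf{Proof of Proposition \ref{prop:refine}.}
Write the hypotheses as
\begin{equation}
\label{eq:L}
  \delta\leq\theta\Delta\rho/L,\qquad\theta\sqrt s\geq L.
\end{equation}
In this proof $c$ and $C$ do not depend on $A$ or $L$. We first choose $A$ large and then $L$ large relative to $A$. Each of the finitely many events imposed below has probability at least $1-p^{-3}$, and none involves the candidates.

\emph{Population structure.}
By (T1), the empirical distribution functions from the first $\lfloor n/2\rfloor$ rows are all within $1/q$ of the $F_j$. Condition on these rows. For $j\in\cS$, choose $x$ with $|F_{+j}(x)-F_{-j}(x)|\geq3\Delta/4$. With $x_{j0}=-\infty$, there is a cut point $x_{jk}\leq x$ such that $F_j(x)-F_j(x_{jk})\leq3/q$. By \eqref{eq:score}, the difference $F_{+j}-F_{-j}$ changes by at most $3K\Delta/(\omega q)\leq\Delta/4$ between these two points. Hence $k\geq1$, and the absolute difference at $x_{jk}$ is at least $\Delta/2$.

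The vectors $v_j=\E\{\zeta\psi_j(X_j)\}$ therefore satisfy $\norm{v_j}\asymp\Delta$ on $\cS$ and vanish elsewhere. In particular, $\norm v\asymp\rho$. On the remaining rows,
\begin{equation}
\label{eq:rows}
  \psi_j(X_{ij})=\E\psi_j(X_j)+\zeta_iv_j+\xi_{ij},
\end{equation}
where, given the true labels, the $\xi_{ij}$ are independent, centered and of norm at most one. Thus $\psi(\bm X)-\E\psi(\bm X)$ has bounded sub-Gaussian norm. Its covariance matrix $\Sigma$ has $\norm\Sigma\leq C$ and off-diagonal blocks $v_jv_l^\top$.

Apply (T2) with $x=C|H|\log p$ and take a union bound over $H$. Hoeffding's inequality bounds each block of the error in the sample mean by $C\delta$. Together these give $\norm{(\wh\Sigma-\Sigma)_{HH}}\leq C\delta\sqrt{|H|}$ whenever $|H|\leq\delta^{-2}$. Deleting the diagonal blocks at most doubles an operator norm, so
\begin{equation}
\label{eq:G}
  G=vv^\top-\Lambda+E,\qquad
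  \norm{E_{HH}}\leq C\delta\sqrt{|H|}\quad\text{for all }|H|\leq\delta^{-2}.
\end{equation}
Here $\Lambda$ is block diagonal with blocks $v_jv_j^\top$, and $\norm\Lambda\leq C\Delta^2$. Taking $|H|=2$ shows that $H_0=\cS$ when $\delta/\Delta^2$ is small relative to $1/A$. This proves the last assertion. By \eqref{eq:L}, every set of size $O(s/\theta^2)$ is small enough for \eqref{eq:G}.

\emph{The initial vector.}
Suppose $\kappa(H)\geq\theta$. Then $|H|\leq s/\theta^2$, and \eqref{eq:L} and \eqref{eq:G} give
\[
  \lambda_{\max}(G_{HH})\geq\norm{v_H}^2-C\Delta^2-C\delta\sqrt{|H|}
  \geq c\theta\Delta\rho\sqrt{|H|}.
\]
Let $\wh m$ be the size of the set chosen in Step~2, and let $\alpha_0=\ip v{a^0}$. Since $\Gamma$ is odd, we may assume $\alpha_0\geq0$. The chosen eigenvalue is at most $\alpha_0^2+C\delta\sqrt{\wh m}$, so
\[
  c\theta\Delta\rho\sqrt{\wh m}\leq\alpha_0^2\leq C\Delta^2\min(\wh m,s).
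\]
It follows that $c\theta^2s\leq\wh m\leq Cs/\theta^2$ and $\alpha_0\geq c\theta\rho$. Using also $\alpha_0\leq\norm v$, we obtain
\begin{equation}
\label{eq:init}
  \alpha_0\norm v\geq c\theta\Delta\rho\sqrt{m_0},\qquad m_0=\max(\wh m,s).
\end{equation}

\emph{One iteration.}
Let $a$ be a unit vector with at most $m$ nonzero blocks, where $s\leq m\leq Cs/\theta^2$, and suppose $\alpha=\ip va>0$. For inactive $j$, $(Ga)_j=(Ea)_j$. If $\lfloor m/2\rfloor+1$ of these blocks had norm above $\tau$, then \eqref{eq:G} would give $A\delta\sqrt{m/2}\leq C\delta\sqrt{2m}$, which is false for large $A$. Hence $\Gamma(a)$ has at most $s+m/2$ nonzero blocks.

Block soft thresholding is $1$-Lipschitz in both its argument and its level, and it moves a block by at most $\tau$. Restricting attention to the union of $\cS$ and the support of $\Gamma(a)$, we get
\begin{equation}
\label{eq:step}
  \frac{\norm{\Gamma(a)-\alpha v}}{\alpha\norm v}
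  \leq\frac{C\delta\sqrt m+C\Delta^2+\tau\sqrt s}{\alpha\norm v}.
\end{equation}
By \eqref{eq:L} and \eqref{eq:init}, the right side is at most $CA/L$ for $a=a^0$ and $m=m_0$. By \eqref{eq:L}, the same bound holds whenever $\alpha\geq\norm v/2$. Put $e=v/\norm v$. By induction, for $t\geq1$ the vector $a^t$ is within $1/8$ of $e$ and has at most $2s+2^{-t}m_0$ nonzero blocks. In particular, $a^{t_0}$ belongs to
\[
  \cB=\{a:\norm a=1,\ \norm{a-e}\leq1/2,\ a\text{ has at most $3s$ nonzero blocks}\}.
\]
The map $\Pi(a)=\Gamma(a)/\norm{\Gamma(a)}$ sends $\cB$ to elements of $\cB$ within $1/8$ of $e$.

\emph{Contraction.}
Let $a,a'\in\cB$, with $\alpha=\ip va$ and $\alpha'=\ip v{a'}$. The vector $\Gamma(a)/\alpha$ is obtained by thresholding $v+(E-\Lambda)a/\alpha$ at level $\tau/\alpha$. Both $|1/\alpha-1/\alpha'|$ and $\norm{a/\alpha-a'/\alpha'}$ are at most $C\norm{a-a'}/\rho$. The supports of $\Gamma(a)$ and $\Gamma(a')$ together contain at most $6s$ blocks, so
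\[
  \norm{\Gamma(a)/\alpha-\Gamma(a')/\alpha'}
  \leq C(A\delta\sqrt s+\Delta^2)\norm{a-a'}/\rho.
\]
By \eqref{eq:step}, both vectors on the left have norm at least $\norm v/2$. Therefore
\begin{equation}
\label{eq:contract}
  \norm{\Pi(a)-\Pi(a')}\leq(CA/L)\norm{a-a'}\leq\tfrac12\norm{a-a'}.
\end{equation}

\emph{Removing one coordinate.}
Fix $j$. Let $b^0$ be obtained from $v$ by setting block $j$ to zero and normalizing. Let $b^{t+1}$ be obtained from $\Gamma(b^t)$ in the same way, with zero vectors left unchanged. This sequence depends neither on the candidates nor on the last $N$ entries of column $j$.

Put $W_i=\ip{\psi(\bm X_i)}{b^t}$, and let $\wh v$ be the sample covariance of $\zeta$ and $\psi(\bm X)$ over the last $N$ rows. By \eqref{eq:rows},
\[
  (Gb^t)_j=\ip{\wh v}{b^t}v_j+\frac1N\sum_i(W_i-\bar W)\xi_{ij}.
\]
Condition on the true labels and the other columns. By Hoeffding's inequality and a union bound, the last term has norm at most $C\delta\{(b^t)^\top\wh\Sigma b^t\}^{1/2}$ for all $j$ and all $t\leq t_0$. Hoeffding's inequality also gives $\max_l\norm{\wh v_l-v_l}\leq C\delta$. If $b^t\in\cB$, then $(b^t)^\top\wh\Sigma b^t\leq C$ and $|\ip{\wh v-v}{b^t}|\norm{v_j}\leq C\delta\sqrt s\,\Delta\leq C\delta$. Hence
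\begin{equation}
\label{eq:loo}
  \norm{(Eb^t)_j}=\norm{(Gb^t)_j-\ip v{b^t}v_j}\leq C\delta.
\end{equation}
It follows that $\norm{\Gamma(b^t)_j}\leq C\rho\Delta$, whereas $\norm{\Gamma(b^t)}\geq c\rho^2$. Thus $\norm{b^{t+1}-\Pi(b^t)}\leq C/\sqrt s$. Since $b^0\in\cB$, induction gives $b^t\in\cB$ for all $t\leq t_0$. By \eqref{eq:contract},
\[
  \norm{a^{t_0+t+1}-b^{t+1}}\leq\tfrac12\norm{a^{t_0+t}-b^t}+C/\sqrt s.
\]
Therefore $a=a^{2t_0}$ satisfies $\norm{a-b^{t_0}}\leq C/\sqrt s$. Now \eqref{eq:G} and \eqref{eq:loo} give $\norm{(Ea)_j}\leq C\delta$.

If $j\notin\cS$, we conclude that $\norm{(Ga)_j}\leq C\delta<\tau$. If $j\in\cS$, then $\norm{(Ga)_j}\geq c\rho\Delta-C\Delta^2-C\delta>\tau$ by \eqref{eq:L}. Hence $\wh\cS=\cS$. \(\square\)

\medskip
\textbf{Proof of Theorem \ref{thm:upper}.}
In case (a), $\Delta\asymp s^{-1/2}$ and $\eps\sqrt{\log(e/\eps)}\leq1\leq K\rho$. Put $\gamma'=\gamma/\log(e/\gamma)$, so that $n\geq Cs\log p/\gamma'^2$. Let $C_1$ be a large constant.

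Suppose first that $\gamma'<C_1/\sqrt s$. If the constant in the theorem is large relative to $C_1$, then $n$ exceeds the required multiple of $\log p/\Delta^4$. Proposition~\ref{prop:refine} applies with $\theta=1$ and the candidate $H_0=\cS$.

Suppose next that $\gamma'\geq C_1/\sqrt s$, so that $\eps_*-\eps\geq\gamma/2$. By \eqref{eq:critical}, $\E(M_\infty-u_*)_+=\omega\rho-u_*\eps_*$. Using \eqref{eq:clt} and $u_*\geq\omega\rho$, we find
\[
  \E M-2\{u_*\eps+\E(M-u_*)_+\}\geq2u_*(\eps_*-\eps)-C/\sqrt s\geq c\gamma\rho.
\]
Proposition~\ref{prop:ranking} with $\eta=c\gamma$ supplies, for every $\eps$-contaminated $\bm y$, a candidate with $\kappa(H)\geq c\gamma'$. Proposition~\ref{prop:refine} with $\theta=c\gamma'$ completes this case.

In case (b), take $u=C\sqrt{\log(e/\eps)}$. The sub-Gaussian tail of $M$ gives $u\eps+\E(M-u)_+\leq C\eps\sqrt{\log(e/\eps)}$, which is at most $\omega\rho/2$ if $c$ is small. Thus \eqref{eq:margin} holds with $\eta=\omega$, and both propositions apply with $\theta$ a positive constant. \(\square\)

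\subsection{Proofs for the statistical and computational limits}

\textbf{Proof of Theorem \ref{thm:statistical}.}
Part (i) is Proposition~\ref{prop:refine} with $H=\cS$ and $\theta=1$.

For part (ii), place $h_1,\ldots,h_{s-1}$ on the first $s-1$ coordinates, denoted by $\bm X'$. Place $h_s$ on a coordinate $J$ drawn uniformly from $\{s,\ldots,p\}$. Let $P_0$ be the product of the law of $(Z,\bm X')$ and $F^{\otimes(p-s+1)}$, and put $\wh\zeta=\E(\zeta\mid\bm X')$. Given $J$, the pair $(Z,\bm X)$ has density $1+\zeta h_s(X_J)$ with respect to $P_0$.

The law with density $1+\wh\zeta h_s(X_J)$ has the same $\bm X$-marginal. The total variation distance between the two laws is $\frac12\E|\zeta-\wh\zeta|\,\E|h_s|\leq K\Delta/2$. A maximal coupling given $\bm X$ therefore produces $y$ such that $(y,\bm X)$ has the second law and $\Pp(y\neq Z)\leq\eps/4$. The Kullback--Leibler divergence of this law from $P_0$ is at most its $\chi^2$ divergence, which equals $\E\wh\zeta^2\,\E h_s^2$. By Pinsker's inequality and conditional independence,
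\[
  2\omega^2\E\wh\zeta^2\leq I(Z;\bm X')\leq\sum_{j<s}I(Z;X_j)\leq\sum_{j<s}\E h_j^2\leq\rho^2.
\]
The sample thus carries at most $Cn\Delta^2\rho^2$ nats of information about $J$. By Fano's inequality, every procedure fails with probability at least $3/4$.

By Markov's inequality, more than $\eps n$ labels are changed with probability at most $1/4$. Supplying the true labels on that event leaves a failure probability of at least $1/2$. With perfect labels, the divergence per row from $P_0$ is at most $\E h_s^2\leq K^2\Delta^2$, and Fano's inequality applies directly. \(\square\)

\medskip
\textbf{Proof of Theorem \ref{thm:lower}.}
Here $\rho\asymp1$ and $|h_j|\leq C/\sqrt s$. We reverse each label with probability $f(M)$, for a function $f$ to be chosen. Then $\E(y\mid\bm X,Z)=g_Z(T)$, where $g_z(x)=z\{1-2f(zx)\}$.

\emph{The labels.}
We construct $f$ so that
\begin{equation}
\label{eq:channel}
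  \Pp(y\neq Z)\leq(\eps-s^{-1/2})_+,\qquad|\E yT|\leq C\gamma,\qquad\Pp(y=\pm1)\geq c.
\end{equation}
If $\eps\leq\eps_*/2$, then $\gamma\geq c$ and $f=0$ suffices. Otherwise, let $\eps'=\min(\eps,\eps_*)-C_1/\sqrt s$ and define $u$ by $\Pp(M_\infty>u)=\eps'$. For large $s$ we have $\eps'\geq\eps_*/4$, so $c\leq u_*\leq u\leq C$. Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,-1]$ and satisfies $\chi(x)+\chi(-x)=1$. Set
\[
  f(x)=\chi\{s^{1/4}(x-u)\}.
\]
The function $f(x)-\1(x>u)$ is odd about $u$ and vanishes for $|x-u|>s^{-1/4}$, and the density of $M_\infty$ is Lipschitz. Hence
\[
  \E f(M_\infty)=\eps'+O(s^{-1/2}),\qquad
  \E M_\infty f(M_\infty)=\E M_\infty\1(M_\infty>u)+O(s^{-1/2}).
\]
By \eqref{eq:clt}, the same estimates hold with $M$ on the left. Indeed, $f$ is monotone and bounded, and $xf(x)$ is the sum of $uf(x)$ and the $C$-Lipschitz function $(x-u)f(x)$.

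The first claim in \eqref{eq:channel} follows for large $C_1$. The second follows from
\[
  \E yT=\E M-2\E Mf(M)=2\E M_\infty\1(u_*<M_\infty\leq u)+O(s^{-1/2})=O(\gamma).
\]
For the third, $f$ vanishes on $(-\infty,0]$, so $\Pp(y=z)\geq\Pp(Z=z,M\leq0)\geq c$.

\emph{Projections of the likelihood ratio.}
For the moment take $\cS=\{1,\ldots,s\}$. Write $\pi_z=\Pp(Z=z)$ and $w_z=\prod_{j\leq s}(1+\zeta_zh_j)$. Put $w=\sum_z\pi_zw_z$ and $\Psi=\sum_z\pi_zw_zg_z(T)$. The density $L$ of $(\bm X,y)$ with respect to $Q$ satisfies
\begin{equation}
\label{eq:density}
  L-1=\frac{(w-1)+y(\Psi-\E y)}{1+y\E y}.
\end{equation}
We claim that, for every $I\subseteq\cS$,
\begin{equation}
\label{eq:projection}
  \norm{\E_Q(L-1\mid y,\bm X_I)}_{L^2(Q)}^2\leq C|I|^2/n_*.
\end{equation}
The denominator in \eqref{eq:density} is bounded below by \eqref{eq:channel}. Every subproduct of $w_z$ has squared $L^2(Q)$ norm at most $\exp(\zeta_z^2\rho^2)\leq C$. Since $n_*\leq s^2$, this proves the claim for $|I|>s/2$.

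For $|I|\leq s/2$, let $T_I=\rho^{-1}\sum_{j\in I}h_j$ and $\bar g_z(x)=\E\{g_z(x+T-T_I)\mid Z=z\}$. Then
\[
  \Psi_I:=\E_Q(\Psi\mid\bm X_I)=\sum_z\pi_z\bar g_z(T_I)\prod_{j\in I}(1+\zeta_zh_j).
\]
The function $\bar g_z$ and its first two derivatives are bounded by $C$. To see this, replace $T-T_I$ by a normal variable with the same conditional mean and variance. That variance is at least $c$, so the resulting convolution of the bounded function $g_z$ has bounded derivatives. For $m\leq2$, the total variation of $g_z^{(m)}$ is at most $Cs^{m/4}$. By (T3), the replacement therefore changes the $m$th derivative by at most $Cs^{m/4-1/2}\leq C$.

Consider the Hoeffding decomposition of $\Psi_I$ under the product measure $Q$. Let $\nabla_j$ be the operator that subtracts the average over $X_j$. The derivative bounds show that the mixed derivative of $\Psi_I$ in the values $(h_j,h_k)$ is at most $C\sum_z\prod_{l\in I\setminus\{j,k\}}(1+\zeta_zh_l)$ in absolute value. Both values range over intervals of length $O(s^{-1/2})$, so $\norm{\nabla_j\nabla_k\Psi_I}_{L^2(Q)}\leq C/s$. The components of order at least two thus have total squared norm at most
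\begin{equation}
\label{eq:higher}
  \sum_{j<k,\ j,k\in I}\norm{\nabla_j\nabla_k\Psi_I}_{L^2(Q)}^2\leq C|I|^2/s^2.
\end{equation}

The first-order components are $r_j=\Psi_{\{j\}}-\E y$. Taking $I=\{j\}$, Taylor expansion and centering give $r_j=\beta_jh_j+O(1/s)$ uniformly, with
\[
  \beta_j=\sum_z\pi_z\{\zeta_z\bar g_z(0)+\bar g_z'(0)/\rho\}.
\]
For $m=0,1$,
\[
  \E\{g_z^{(m)}(T)\mid Z=z\}=\E\{\bar g_z^{(m)}(h_j/\rho)\mid Z=z\}=\bar g_z^{(m)}(0)+O(s^{-1/2}).
\]
Hence $\beta_j=\beta+O(s^{-1/2})$ for a number $\beta$ that does not depend on $j$, and $r_j=\beta h_j+O(1/s)$. Consequently,
\[
  \E yT=\rho^{-1}\sum_{j\leq s}\E_Qr_jh_j=\beta\rho+O(s^{-1/2}).
\]
By \eqref{eq:channel} and $\gamma\geq s^{-1/2}$, we get $|\beta|\leq C\gamma$ and $\E_Qr_j^2\leq C\gamma^2/s=C/n_*$.

The function $w$ is the special case $g_z\equiv1$. It satisfies \eqref{eq:higher}, and its first-order components vanish because $\E\zeta=0$. This proves \eqref{eq:projection}.

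\emph{Two placements.}
Let $L_\sigma$ be the density under placement $\sigma$, and let $\ell$ be the number of coordinates active under both $\sigma$ and $\sigma'$. Under $Q$, the densities $L_\sigma$ and $L_{\sigma'}$ are conditionally independent given $y$ and those coordinates. By \eqref{eq:projection} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:pair}
  |\E_Q(L_\sigma-1)(L_{\sigma'}-1)|\leq C_2\ell^2/n_*.
\end{equation}
For fixed $\sigma$ and uniform $\sigma'$, we have $\Pp(\ell\geq m)\leq\binom sm(s/p)^m\leq(s^2/p)^m/m!$.

\emph{Part (i).}
For a query $\phi$, let $\mathcal A=\{\sigma:\E_Q\phi(L_\sigma-1)>t\}$, and suppose that this set has probability $\alpha>0$. Average over $\mathcal A$, and apply the Cauchy--Schwarz inequality and \eqref{eq:pair}. Since $\sum_mm^2/m!=2e$,
\[
  t^2\leq\frac{C_2}{n_*}\E(\ell^2\mid\sigma,\sigma'\in\mathcal A)
  \leq\frac{C_2}{n_*}\Big\{k^2+\frac{2e(s^2/p)^{k+1}}\alpha\Big\}.
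\]
If $t^2\geq2C_2k^2/n_*$, this gives $\alpha\leq6(s^2/p)^{k+1}$. The same bound holds for $-\phi$.

Answer each query with $\E_Q\phi$ whenever this is admissible. Fix the internal randomness of the algorithm and consider the $R$ queries that it makes when all answers have this form. Outside a set of placements of probability at most $12R(s^2/p)^{k+1}$, all these answers are admissible and the output is one fixed set. That set equals $\cS$ with probability at most $\binom ps^{-1}$.

\emph{Part (ii).}
The likelihood ratio of the sample is $\E_\sigma\prod_iL_\sigma(\bm X_i,y_i)$. Its orthogonal projection onto the centered statistics of degree at most $d$ is
\[
  \sum_{1\leq|J|\leq d}\E_\sigma\prod_{i\in J}\{L_\sigma(\bm X_i,y_i)-1\}.
\]
By \eqref{eq:pair}, the squared norm of this projection is at most $\sum_{m=1}^d\binom nm(C_2/n_*)^m\E\ell^{2m}$. Dobi\'nski's formula for the Bell numbers gives
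\[
  \E\ell^{2m}\leq\frac{s^2}p\sum_{l\geq1}\frac{l^{2m}}{l!}\leq\frac{es^2}p(2m)^{2m}.
\]
The squared norm is therefore at most $(es^2/p)\sum_{m=1}^d(4eC_2nm/n_*)^m$. If $nd\leq n_*/(8eC_2)$, this is at most $3s^2/p$. The Cauchy--Schwarz inequality finishes the proof. \(\square\)

\end{document}
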